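# Coefficient Swell in Fixed Dimension: Tight Bounds for Degree-Bounded Border Basis Computation

Claude

*Autonomous unpublished manuscript*

## Abstract

Learned oracles accelerate the border basis algorithm over small finite fields by selecting which expansions to perform. We show that no such oracle makes the algorithm run in polynomial time over the rationals, as long as coefficients are stored explicitly and the degree of the computational universe rises by at most a constant. For every fixed $n\ge2$, every zero-dimensional ideal in $n$ variables has sparse generators of each large degree $d$, with coefficients bounded independently of $d$, on which the algorithm finishes in its first universe but must produce a coefficient with $2^{\Omega(d^{n-1})}$ bits. This holds for every oracle and every elimination rule. Using noncommutative rank, we prove a matching upper bound: for inputs with bounded integer coefficients, $2^{O(d^{n-1})}$ bits suffice in the universe of degree $d$ if arbitrary elements of the current span may be expanded. We also give five binomials in four variables whose exponential swell can be avoided by raising the universe by one degree. Over every fixed prime field, our construction shows that recognizing the final stage of the algorithm is P-complete for densely encoded bivariate systems.

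## 1 Introduction

The border basis algorithm (BBA) [13] solves a zero-dimensional polynomial system by linear algebra. It multiplies the known polynomials by variables, eliminates, and keeps the results that lie in a finite set of monomials called the computational universe. Since many products are redundant, Kera, Pelleriti, Ishihara, Zimmer and Pokutta [14] let a Transformer select them. Their oracle border basis algorithm (OBBA) retains correctness and achieves speedups of up to 3.5 over small prime fields in at most five variables. They leave characteristic zero unexplored.

Over $\mathbb Q$, the cost also depends on the size of the coefficients, and there are reasons to expect this size to be harmless. Gaussian elimination [8] and the univariate Euclidean algorithm [6] need only polynomially many bits when properly normalized. For a fixed number of variables, zero-dimensional Gröbner bases can be computed in time polynomial in the dense input size [11]. The intermediate swell seen in practice [1] might therefore come from poor choices of products, which a good oracle would avoid.

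We show that no choice of products within the universe avoids it, and we determine its worst-case order.

**Contributions.**

1. **A lower bound for every oracle.** For fixed $n\ge2$, every zero-dimensional ideal over $\mathbb Q$ has generators of each large degree $d$ that force coefficients with $2^{\Omega(d^{n-1})}$ bits in every universe of degree $d+O(1)$ (Corollary 3.2). Such a universe has only $O(d^n)$ monomials.
2. **A matching upper bound.** For bounded integer inputs, $2^{O(d^{n-1})}$ bits suffice in the universe of degree $d$ if linear combinations may be expanded. Plain BBA with reduced echelon bases loses at most a factor $O(\log d)$ in the exponent (Theorem 4.1).
3. **Hardness of recognizing the final stage.** OBBA schedules its oracle with a heuristic test for whether the current universe is the last one. Over a fixed prime field and in dense encoding, the exact test is P-complete in two variables (Corollary 3.3).

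Both bounds are governed by the monomials of top degree. The lower bound spends a constant number of them on each squaring of a coefficient. The upper bound shows that, under a suitable schedule, each of them accounts for at most one doubling of the bit length.

**Further related work.** The closest result is due to Hakoniemi [10], building on O'Donnell [18] and Raghavendra and Weitz [19]. He gives systems in $O(m^2)$ Boolean variables that have polynomial calculus refutations of degree two, while all their refutations need $2^{\Omega(m)}$ bits. We borrow the use of repeated squaring. In those systems each squaring uses new variables and holds as an equation. With a fixed number of variables, the numbers must instead be carried by the elimination process. Some degree restriction is then necessary, because Nullstellensatz certificates of polynomial size exist.

Storing the state of a computation in monomials goes back to Mayr and Meyer [16], and our gates follow the classical von Staudt idea of doing arithmetic by linear incidence. The upper bound uses shrunk subspaces and matrix blow-ups [7, 9, 12]. It recovers an exact computation from an approximate one in the manner of Bini [2]. Corollary 3.3 parallels the P-completeness of Gaussian elimination with pivoting [20].

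## 2 Preliminaries

Let $K[X]=K[x_1,\dots,x_n]$. We write $K[X]_{\le d}$ for the polynomials of degree at most $d$, $K[X]_d$ for the forms of degree $d$, and $\langle\cdot\rangle_K$ for the linear span. For a subspace $V$, put $V^+=V+x_1V+\dots+x_nV$.

We fix a degree-compatible term order. The *border basis* of a zero-dimensional ideal means the one whose order ideal consists of the standard monomials. For the unit ideal we take it to be $\{1\}$. The *bit length* of a set of rational polynomials is the largest binary length of a numerator or denominator of a coefficient.

### 2.1 Computing border bases

The *universe of degree $D$* consists of all monomials of degree at most $D$. A full expansion replaces the current span $V$ by $V^+\cap K[X]_{\le D}$. Starting from $\langle F\rangle_K$, repeated expansions reach a fixed point, the *stable span*.

BBA starts with $D=\deg F$. It stops if the stable span passes a border test, in which case the border basis is part of the reduced echelon basis of that span [13]. Otherwise it raises $D$ by one. The computation in the last universe is the *final stage*. In OBBA, an oracle replaces some full expansions by subsets of the products.

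### 2.2 Defining derivations

The next definition covers all oracles and all elimination rules at once.

**Definition 2.1.** Let $F\subset K[X]_{\le D}$. A *derivation from $F$ in the universe of degree $D$* is a finite sequence of polynomials in which each member is a linear combination of

- elements of $F$,
- earlier members, and
- products $x_jp$, where $p$ is an earlier member of degree at most $D$.

This is polynomial calculus [5] of degree $D+1$, without Boolean axioms and without charging for scalars. The derivable polynomials of degree at most $D$ form the stable span.

If a run of BBA or OBBA uses universes of degree at most $D$, the polynomials it stores form such a derivation. The same holds for the Macaulay matrix algorithm that defines the solving degree [4], run up to degree $D+1$.

## 3 Lower bounds for every oracle

All proofs not given in the main text are in the appendices.

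### 3.1 Encoding circuits as generators

A *circuit* is a sequence of gates. Each gate is a constant, a copy of an earlier gate, or the sum or product of two earlier gates. Each gate is used as an operand at most twice, where a squaring counts as two uses. The last gate is a copy, and its value is the value of the circuit.

Kera et al. [14] generate inputs in the form $F=AG$, where $G$ is a border basis and $A$ is a polynomial matrix. We show that $A$ can hide any circuit.

**Theorem 3.1.** Let $K$ be any field, let $n\ge2$, and let $G$ be the border basis, of degree $\delta$, of a zero-dimensional ideal of $K[X]$. Let $\kappa\ge0$ be an integer and put $c=\delta+\kappa+2$. Take a circuit with $s$ gates and value $a$, and a positive integer $d$ with
$$\lfloor d/(4cn)\rfloor^{\,n-1}\ge 3s .$$
There is a system $F=AG$ of degree $d$ with $\langle F\rangle=\langle G\rangle$ and the following properties.

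1. Each row of $A$ has one nonzero entry. This entry has at most three terms, and its coefficients are $\pm1$ or negatives of constants of the circuit.
2. If $a\ne0$, then BBA stops in its first universe. Every derivation in the universe of degree $d+\kappa$ that contains an element of $G$ also contains a polynomial with two nonzero coefficients of ratio $-a$.
3. If $a=0$, then no derivation in the universe of degree $d+\kappa$ contains an element of $G$.

To see the mechanism, store a value $a$ as the binomial $p-ar$, where $p$ and $r$ are monomials far apart from each other. Multiplication by $x_1^c$, followed by reduction, turns it into $p'-aq'$. Multiplication by $x_2^c$ turns it into $q'-ar'$. No generator reduces a multiple of $q'$, so the only combination that can be passed on is $p'-a^2r'$.

### 3.2 Coefficient swell

**Corollary 3.2.** Let $K=\mathbb Q$, and let $n,G,\kappa,c$ be as in Theorem 3.1. Suppose that
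$$s=\Big\lfloor\tfrac13\lfloor d/(4cn)\rfloor^{\,n-1}\Big\rfloor\ge3 .$$
There is a generating set $F=AG$ of $\langle G\rangle$ of degree $d$, with all nonzero coefficients of $A$ in $\{1,-1,-2\}$, on which BBA stops in its first universe. Every derivation of $G$ from $F$ in the universe of degree $d+\kappa$ has bit length at least $2^{s-3}$. For fixed $n$, $G$ and $\kappa$, this is $2^{\Omega(d^{n-1})}$.

*Proof.* Use the constant $2$, followed by $s-2$ squarings and a copy. The value is $a=2^{2^{s-2}}$. If two fractions have ratio $-a$, one of their numerators or denominators has absolute value at least $\sqrt a$. ∎

The corollary places no limit on the number or accuracy of the oracle calls. The parameter $\kappa$ accounts for an oracle that wrongly reports stability and so triggers an enlargement. On these inputs only an oracle call can cause an enlargement. Hence $\kappa=k$ covers every run of OBBA with a total budget of $k$ calls.

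### 3.3 Recognizing the final stage

**Corollary 3.3.** Fix a prime $p$. Given $F\subset\mathbb F_p[x_1,x_2]$ in dense encoding, deciding whether the first stage of BBA is final is P-complete under logspace reductions. Hardness holds under the promise $\langle F\rangle=\langle x_1,x_2\rangle$.

*Proof.* Running one stage takes polynomial time. For hardness, we reduce from the Boolean circuit value problem [15]. Express NAND as $1-ab$ and insert copy gates to bound the fan-out. Apply Theorem 3.1 with $G=\{x_1,x_2\}$, $\kappa=0$ and $d=72s$. The system of Appendix A is computable in logarithmic space, and its first stage is final exactly when the circuit has value one. ∎

Constant-depth Transformers with logarithmic precision can be simulated by constant-depth threshold circuits [17]. They therefore cannot decide this question on all inputs in one forward pass unless P is contained in nonuniform $\mathrm{TC}^0$.

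## 4 A matching upper bound

Let
$$N=\binom{D+n+1}{n},\qquad M=\binom{D+n}{n-1}$$
be the numbers of monomials of degree at most $D+1$ and exactly $D+1$. Applying Cramer's rule once per expansion bounds the bit length by $N^{O(N)}$ times that of the input. The next theorem reduces this factor to $2^MN^{O(1)}$.

**Theorem 4.1.** Let $n\ge1$, and let $F\subset\mathbb Z[X]_{\le D}$ have bit length at most $\tau\ge1$. In the universe of degree $D$, the following hold with absolute implied constants.

1. Some derivation from $F$ contains the reduced echelon basis of the stable span and has bit length at most $2^MN^{O(1)}\tau$.
2. The reduced echelon bases of all spans obtained from $F$ by full expansions have bit length at most $N^{O(M)}\tau$.

For $n=1$ we have $M=1$, and both bounds are polynomial, as for the Euclidean algorithm.

Part 2 pays a polynomial factor whenever a new form of top degree appears. Part 1 pays that factor only once. Its proof encodes the computation in a single linear system, whose size doubles only when a certain noncommutative rank increases.

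**Corollary 4.2.** Fix $n\ge2$. Consider the systems of degree $d$ with integer coefficients in $[-2,2]$ on which BBA stops in its first universe. The worst case, over these systems, of the least bit length of a derivation of the border basis in that universe is
$$2^{\Theta(d^{n-1})}.$$

*Proof.* Apply Theorem 4.1 with $D=d$, and Corollary 3.2 with $G=\{x_1,\dots,x_n\}$ and $\kappa=0$. ∎

## 5 An explicit example

The number of generators in Corollary 3.2 grows with $d$. The experiments of [14] use $n\le5$ variables and between $n+1$ and $2n$ generators. Exponential swell occurs in this range too.

**Proposition 5.1.** For $k\ge2$, consider the following system of degree $d=4k+4$ in $\mathbb Q[x,y,u,v]$:
$$u^4x^4-v^4x^2,\qquad u^4y^4-v^4y^2,\qquad u^{4k}(x^2-2y^2),\qquad v^{4k}x^4-1,\qquad v^{4k}y^4 .$$

1. In the universe of degree $d$, the polynomial $1$ is derivable, and every derivation of it contains a polynomial with two nonzero coefficients of ratio $-2^{2^k}$.
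2. In the universe of degree $d+1$, the polynomial $1$ has a derivation with integer coefficients of absolute value at most $4$.

For $k=40$ the system has degree $164$, and every successful run in the first universe stores an integer with at least $2^{39}$ bits.

## 6 Conclusion

We determined, up to the constant in the exponent, how large the coefficients of a degree-bounded border basis computation over $\mathbb Q$ must become in the worst case. For fixed $n\ge2$ and bounded integer inputs, the answer is $2^{\Theta(d^{n-1})}$ bits. An extension of OBBA to characteristic zero with polynomial worst-case cost must therefore change more than the selection of expansions. It could, for example, choose the universe or work modulo primes.

**Limitations and future work.** Our bounds concern worst-case inputs and explicitly stored rational coefficients. They do not apply to modular algorithms, and we make no claim about randomly sampled systems. The derivation in Theorem 4.1(1) expands linear combinations. For oracles that only select rows of the reduced echelon basis, a factor $\log d$ remains between the exponents of our two bounds.

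## A Circuit encoding: Proof of Theorem 3.1

Put $\mu=d-c-\delta$ and $D=d+\kappa=\mu+2c-2$. The hypothesis gives $d\ge4cn$, so $\mu\ge d/2>c>\delta$.

### A.1 Construction

**Wires.** Let $\nu=\lfloor d/(4cn)\rfloor$. A *wire* is a monomial of degree $\mu$ whose first $n-1$ exponents lie in $\{1,1+2c,\dots,1+2c(\nu-1)\}$. These exponents sum to less than $2cn\nu\le\mu$. So there are $\nu^{n-1}\ge3s$ wires, and each is divisible by every variable.

The least common multiple of two distinct wires has degree at least $\mu+2c$. Hence
$$\text{the products } mw,\ \text{for wires } w \text{ and monomials } m \text{ with }\deg m\le 2c-1,\ \text{are pairwise distinct.}\tag{A.1}$$

**Gates.** Give gate $i$ three wires $p_i,q_i,r_i$ of its own. Let $a_i$ be its value, and put
$$o_i=p_i-a_ir_i,\qquad P=\langle p_1,r_1,\dots,p_s,r_s\rangle_K .$$
We define linear maps $\phi_1,\phi_2:P\to K[X]$. If the $j$-th use of gate $g$ is as an operand of gate $i$, the following table gives $\phi_j$ on $p_g$ and $r_g$.

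| Role of $g$ in gate $i$ | $\phi_j(p_g)$ | $\phi_j(r_g)$ |
|---|---|---|
| operand of a copy | $p_i$ | $r_i$ |
| first operand of a product | $p_i$ | $q_i$ |
| first operand of a sum | $p_i-q_i$ | $r_i$ |
| second operand of a sum or product | $q_i$ | $r_i$ |

Set $\phi_1(r_s)=1$, and set all remaining values to zero. In particular, $\phi_1(o_s)=-a$ and $\phi_2(o_s)=0$.

For a constant gate, let $W_i=Ko_i$. For any other gate, let $W_i$ be spanned by the images $\phi_j(o_g)$ sent to it by its operands. For a copy this is $Ko_i$. For a product and a sum of gates $g$ and $g'$, it is respectively
$$\langle p_i-a_gq_i,\ q_i-a_{g'}r_i\rangle_K\qquad\text{and}\qquad\langle p_i-q_i-a_gr_i,\ q_i-a_{g'}r_i\rangle_K .$$
Eliminating $q_i$ gives, in every case,
$$W_i\cap P=Ko_i .\tag{A.2}$$

**Generators.** For $w\in P$ and $j\in\{1,2\}$, put $h_j(w)=x_j^cw-\phi_j(w)$. Let $F_0$ consist of all $h_j(p_i)$ and $h_j(r_i)$, together with the $o_i$ of the constant gates.

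The set $F_0$ contains $x_1^cr_s-1$ and $x_2^cr_s$. The latter divides a power of $x_1^cr_s$, so $\langle F_0\rangle=K[X]$. Define
$$F=\{f\gamma: f\in F_0,\ \gamma\in G\}.$$
This system has degree $\mu+c+\delta=d$, generates $\langle G\rangle$, and satisfies part 1.

### A.2 Termination in the first universe

Let $S$ be the stable span of $F$ in the universe of degree $d$, and let $\gamma\in G$. If $\gamma o_g\in S$, then
$$\gamma\,\phi_j(o_g)=x_j^c\,\gamma o_g-\gamma\,h_j(o_g)\in S,$$
because both terms on the right have degree at most $d$. By (A.2) and induction on the gates, $\gamma o_i\in S$ for all $i$. Applying the identity to $o_s$ gives $a\gamma\in S$.

If $a\neq0$, then $G\subset S$. Since $G$ contains a Gröbner basis for a degree-compatible order, $S=\langle G\rangle\cap K[X]_{\le d}$. The border has degree at most $\delta\le d$, so BBA stops.

### A.3 An invariant of derivations

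For a subspace $W$ of the span of the wires, define
$$U(W)=W\cdot K[X]_{\le2c-2}+\sum_{j=1}^2h_j(P)\cdot K[X]_{\le c-2}\ \subset K[X]_{\le D},$$
where a product of spaces means the span of the products.

**Lemma A.1.** We have
$$U(W)^+\cap K[X]_{\le D}\ \subset\ U(W)+\sum_{j=1}^2\phi_j(W\cap P)\cdot K[X]_{c-1}.$$

*Proof.* Modulo $U(W)$, an element of $U(W)^+$ has the form
$$f=\sum_{\deg m=2c-1}m\,w_m+\sum_{j=1}^2\ \sum_{\deg m=c-1}m\,h_j(b_{j,m}),$$
where $m$ ranges over monomials, $w_m\in W$ and $b_{j,m}\in P$. If $\deg f\le D$, the part of degree $D+1$ vanishes:
$$\sum_m m\,w_m+\sum_{j,m}mx_j^c\,b_{j,m}=0 .$$
The monomials $mx_j^c$ are pairwise distinct, since a monomial of degree $2c-1$ is not divisible by $x_1^cx_2^c$. By (A.1), $b_{j,m}=-w_{mx_j^c}$, which lies in $W\cap P$. What remains of $f$ is $-\sum_{j,m} m\,\phi_j(b_{j,m})$. ∎

**Lemma A.2.** If no element of $W$ involves $r_s$, then $U(W)$ contains no nonzero polynomial of degree less than $\mu$.

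*Proof.* Write $f\in U(W)$ in terms of the spanning polynomials, and let $b$ be the multiplier of $x_1^cr_s-1$. Every term of $f+b$ is a multiple of a wire, and $\deg b\le c-2<\mu$. If $\deg f<\mu$, it follows that $f+b=0$.

By (A.1), the part of $f+b$ belonging to $r_s$ is $r_s(bx_1^c+b'x_2^c-b'')$, where $b'$ and $b''$ also have degree at most $c-2$. The three summands have disjoint supports. So $b=0$ and $f=0$. ∎

*Proof of part 2.* Let $W=W_1+\dots+W_{s-1}$ and $U=U(W)$. Since $\delta\le c-2$, we have $F\subset U$. By (A.2), $W\cap P$ is spanned by $o_1,\dots,o_{s-1}$. The last gate is a copy, so each $\phi_j(o_i)$ with $i<s$ lies in $W$ or equals $o_s$. Lemma A.1 gives
$$U^+\cap K[X]_{\le D}\subset U+o_s\,K[X]_{c-1}.\tag{A.3}$$

By Lemma A.2, no element of $G$ lies in $U$. A derivation containing such an element therefore has a first member $f$ of degree at most $D$ outside $U$. By induction, all members up to and including $f$ lie in $U^+$. By (A.3), $f\equiv b\,o_s\pmod U$ for a nonzero form $b$ of degree $c-1$.

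Let $m$ be a monomial of $b$. In elements of $U$, the wires $p_s$ and $r_s$ occur only with multipliers of degree at most $c-2$ or at least $c$. So the coefficients of $mr_s$ and $mp_s$ in $f$ are those of $b\,o_s$, and their ratio is $-a$. Together with Section A.2, this proves part 2. ∎

*Proof of part 3.* If $a=0$, then $o_s=p_s$ and $\phi_1(o_s)=\phi_2(o_s)=0$. Take $W=W_1+\dots+W_s$. Lemma A.1 gives $U(W)^+\cap K[X]_{\le D}=U(W)$. Hence every derivable polynomial of degree at most $D$ lies in $U(W)$. By Lemma A.2, none of them belongs to $G$. ∎

## B Upper bounds: Proof of Theorem 4.1

Write $L=\mathbb Q[X]_{\le D}$, so that $\dim L^+=N$ and $\dim L^+/L=M$. Call a subspace $V\subset L^+$ *closed* if $(V\cap L)^+\subset V$. Let $\overline V$ be the smallest closed space containing $F$. It consists of all derivable polynomials, and $\overline V\cap L$ is the stable span.

We use a standard consequence of Cramer's rule and Hadamard's inequality. If a subspace of $L^+$ is spanned by polynomials of bit length $\lambda$, its reduced echelon basis has bit length $N^{O(1)}\lambda$, even when written over a common denominator.

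### B.1 Expansions without new top forms

**Lemma B.1.** Let $W_0\subset L^+$ be spanned by polynomials of bit length $\lambda$, and put $W_{i+1}=W_i+(W_i\cap L)^+$. Suppose $W_e+L=W_0+L$. Then a basis of $W_e$ can be derived from these polynomials with bit length $N^{O(1)}\lambda$, independently of $e$.

*Proof.* Let $U$ be spanned by the rows of degree $D+1$ in the reduced echelon basis of $W_0$, and let $\pi:L^+\to L^+$ be reduction by these rows. The linear map $\pi$ kills $U$ and fixes $L$. Put $T_j(b)=\pi(x_jb)$ for $b\in L$, and $B_i=W_i\cap L$.

For $i\le e$ we have $W_i=U\oplus B_i$, so $\pi(W_i)=B_i$. Therefore
$$B_{i+1}=B_i+T_1B_i+\dots+T_nB_i\qquad(i<e).$$
This recursion stabilizes within $N$ steps. Starting from the echelon basis of $B_0$, we can thus derive a basis of $B_e$ in which each vector results from at most $N$ applications of the fixed maps $T_j$. Their matrices have bit length $N^{O(1)}\lambda$ over a common denominator, and the claim follows. ∎

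*Proof of part 2.* Take $W_0=\langle F\rangle_{\mathbb Q}^+$. The spaces $W_i\cap L$ are exactly the spans produced by full expansions. The space $W_i+L$ changes at most $M$ times. A step at which it changes multiplies the bit length by at most $N^{O(1)}$. By Lemma B.1, so does each whole interval between changes. ∎

For part 1, Lemma B.1 reduces the task to the following statement.

**Proposition B.2.** Some derivation from $F$ of bit length $2^MN^{O(1)}\tau$ spans a space $W$ with $W+L=\overline V+L$.

Indeed, we may append $F$ to this derivation and apply Lemma B.1 to obtain a basis of $\overline V$. We then append the reduced echelon basis of $\overline V\cap L$. The rest of this appendix proves the proposition.

### B.2 A rank potential

For a subspace $V\subset L^+$, define
$$\rho(V)=\min_{E\subset L}\big(\dim(V+E^+)-\dim E\big),$$
where $E$ ranges over subspaces. Since $E\subset E^+$, we have $\rho(V)\ge0$. Taking $E=L$ gives $\rho(V)\le M$.

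The function being minimized is submodular, because $(E_1+E_2)^+=E_1^++E_2^+$ and $(E_1\cap E_2)^+\subset E_1^+\cap E_2^+$. So a sum of minimizers is a minimizer, and there is a largest one, $E_V$. Put
$$\widehat V=V+E_V^+ .$$

**Lemma B.3.** If $V\subset W\subset L^+$ and $W\not\subset\widehat V$, then $\rho(W)>\rho(V)$.

*Proof.* Let $E$ be a minimizer for $W$. Then
$$\rho(W)=\dim(W+E^+)-\dim E\ \ge\ \dim(V+E^+)-\dim E\ \ge\ \rho(V).$$
Equality throughout would give $W\subset V+E^+$ and $E\subset E_V$, and hence $W\subset\widehat V$. ∎

Start with $V_0=\langle F\rangle_{\mathbb Q}$. As long as $\widehat V_i$ is not closed, choose a variable $x_j$ such that
$$V_{i+1}=\widehat V_i+x_j(\widehat V_i\cap L)\tag{B.1}$$
is larger than $\widehat V_i$. By Lemma B.3, the process stops at some index $m\le M$. The last space $\widehat V_m$ is closed, so it contains $\overline V$. These spaces serve only to guide the construction. We need neither derivations of them nor bounds on their bit lengths.

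Our one external tool is the following theorem. It combines the description of the null cone of matrix tuples [3] with the blow-up bound of Derksen and Makam [7]; see also [12].

**Theorem B.4.** Let $A_0,\dots,A_r$ be $e\times e$ matrices over an infinite field. Suppose that $\dim\sum_jA_jE\ge\dim E$ for every subspace $E$. Then for every $k\ge e$ there are $k\times k$ matrices $Y_j$ such that $\sum_jA_j\otimes Y_j$ is invertible.

For a rational vector space $W$, write $W_t=W\otimes\mathbb Q(t)$. For a tuple $Z=(Z_1,\dots,Z_n)$ of $k\times k$ matrices over $\mathbb Q(t)$, define
$$\Lambda_Z(b)=b-\sum_{j=1}^nx_jZ_jb\quad(b\in L_t^k),\qquad S(V,Z)=V_t^k+\Lambda_Z(L_t^k)\ \subset (L^+)_t^k .$$

**Lemma B.5.** Let $V\subset L^+$ and $k\ge N$. There is a nonzero rational polynomial $\Delta$ of degree at most $Nk$ in the entries of $Z$ such that $\Delta(Z)\ne0$ implies $S(\widehat V,Z)=S(V,Z)$.

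*Proof.* Let $A_0,\dots,A_n:E_V\to\widehat V/V$ be induced by multiplication by $1,x_1,\dots,x_n$. Put $\eta=\dim E_V-\dim\widehat V/V$. Since $E_V$ is a minimizer,
$$\dim\sum_jA_jE+\eta\ge\dim E\qquad\text{for all }E\subset E_V .$$
Taking $E=0$ shows that $\eta\ge0$.

Append $\eta$ zero rows to each $A_j$, and add to the tuple all matrix units supported on these rows. The resulting square matrices satisfy the hypothesis of Theorem B.4. Restricting to the original rows, we find that $\sum_{j=0}^nA_j\otimes Y_j$ is surjective for some $k\times k$ matrices $Y_j$, and hence for generic ones. We may take $Y_0$ invertible and then normalize it to the identity.

Thus $\Lambda_Z$ maps $E_V^k$ onto $(\widehat V/V)^k$ for some rational $Z$. Let $\Delta$ be a maximal minor that witnesses this. Whenever $\Delta(Z)\ne0$, we have $\widehat V_t^k\subset V_t^k+\Lambda_Z(L_t^k)$. ∎

### B.3 Building one linear system

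A *network of size $k$* is a tuple $Z$ of $n$ matrices of size $k\times k$ with entries in $t\,\mathbb Z[t]$. It is *good for $V$* if every $f\in\overline V$ has a witness $\sigma\in S(V,Z)$, meaning a vector with no pole at $t=0$ whose first component satisfies $\sigma_1(0)=f$.

The zero network of size $N$ is good for $\widehat V_m$. We move backward through the chain (B.1) in two kinds of steps.

**From $\widehat V_i$ to $V_i$, at the same size.** Let $Z$ be good for $\widehat V_i$ and have size $k\ge N$. Take $\Delta$ from Lemma B.5 for $V_i$. The polynomial $Y\mapsto\Delta(Z+Y)$ is nonzero and has degree at most $Nk$. So it is nonzero at some tuple $Y$ with entries in $\{0,\dots,Nk\}$.

Then $\Delta(Z+zY)$ is a nonzero polynomial in $z$, so $\Delta(Z+t^eY)\ne0$ for all large $e$. Fix witnesses $v+\Lambda_Z(b)$ for a basis of $\overline V$. Replacing $Z$ by $Z+t^eY$ changes each witness by $-t^e\sum_jx_jY_jb$, which vanishes at $t=0$ for large $e$. For such $e$, the network $Z+t^eY$ is good for $\widehat V_i$. By Lemma B.5 it is also good for $V_i$.

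**From $V_{i+1}$ to $\widehat V_i$, at twice the size.** Let $Z$ be good for $V_{i+1}=\widehat V_i+x_j(\widehat V_i\cap L)$. Define
$$Z'_j=\begin{pmatrix}Z_j&tI\\0&0\end{pmatrix},\qquad Z'_l=\begin{pmatrix}Z_l&0\\0&0\end{pmatrix}\quad(l\ne j).$$
A witness has the form $\sigma=w+x_ju+\Lambda_Z(b)$, with $w\in(\widehat V_i)_t^k$ and $u\in(\widehat V_i\cap L)_t^k$. Then
$$(\sigma,0)=(w,\,u/t)+\Lambda_{Z'}(b,\,-u/t)\in S(\widehat V_i,Z').$$
So $Z'$ is good for $\widehat V_i$.

After $m+1$ steps of the first kind and $m$ of the second, we obtain a network $Z$ that is good for $V_0$ and has size
$$k\le2^MN .$$
Call the sum of the absolute values of the coefficients of a polynomial in $t$ its *norm*. Every entry of $Z$ has norm at most $(M+2)Nk$. The degrees in $t$ may be very large, but they play no role below.

### B.4 Extracting a derivation

*Proof of Proposition B.2.* The space $S(V_0,Z)$ is spanned by the vectors $f\mathbf e_\alpha$ and $\Lambda_Z(w\mathbf e_\alpha)$, where $f\in F$, $w$ is a monomial of $L$, and $\mathbf e_1,\dots,\mathbf e_k$ are the unit vectors. Choose a basis among them and write it, in monomial coordinates, as the columns of a matrix $H$. This matrix has $Nk$ rows. Its entries lie in $\mathbb Z[t]$ and have norm at most
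$$B=\max\{2^\tau,(M+2)Nk\}.$$

Among the maximal square submatrices of $H$, choose $H_I$, with row set $I$, whose determinant has the least order $e$ at $t=0$. Put $C=t^{-e}\operatorname{adj}(H_I)$. Every nonzero entry of $HC$ is $\pm t^{-e}$ times a maximal minor, so it lies in $\mathbb Z[t]$. Moreover, $H_IC$ is the identity times the scalar $\theta=t^{-e}\det H_I$, and $\theta(0)\ne0$.

Every $\sigma\in S(V_0,Z)$ equals $HC\,\sigma_I/\theta$. If $\sigma$ has no pole at zero, then $\sigma(0)$ lies in the column span of $(HC)(0)$. Since $Z$ is good for $V_0$,
$$\text{the first components of the columns of }(HC)(0)\text{ span a space containing }\overline V.\tag{B.2}$$

The entries of $C$ are integer Laurent polynomials of norm at most $(Nk)!\,B^{Nk}$. Each column of $HC$ can therefore be written as
$$\sigma=v-\Lambda_Z(b),\qquad v=\sum_iv^{(i)}t^i,\qquad b=\sum_ib^{(i)}t^i .$$
Here the sums are finite, $v^{(i)}\in V_0^k$ and $b^{(i)}\in L^k$. All coefficients of $v$, $b$ and $\sigma$ are integers of bit length
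$$O\big(Nk\log(NkB)\big)\le2^MN^{O(1)}\tau .$$

Write $Z_j=\sum_{l\ge1}Z_j^{(l)}t^l$. Since $\sigma$ has no pole, comparing coefficients of $t^i$ gives
$$v^{(i)}+\sum_{j=1}^n\sum_{l\ge1}x_jZ_j^{(l)}b^{(i-l)}=\begin{cases}b^{(i)},&i<0,\\ b^{(0)}+\sigma(0),&i=0.\end{cases}$$
List the components of $b^{(i)}$ for $i<0$ in increasing order of $i$, followed by $b_1^{(0)}+\sigma_1(0)$. Only earlier members of degree at most $D$ are multiplied, so this list is a derivation from $F$. Its last member is congruent to $\sigma_1(0)$ modulo $L$.

Concatenate these derivations over all columns, and let $W$ be the span of the result. By (B.2), $W+L\supset\overline V$. Every derivable polynomial lies in $\overline V$, so $W+L=\overline V+L$. ∎

## C The explicit example: Proof of Proposition 5.1

Let $R=\mathbb Q[x,y,u,v]$. Let $f_1,f_2$ be the first two generators and $Q=\langle f_1,f_2\rangle$. For $0\le i\le k$, put
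$$m_i=u^{4(k-i)}v^{4i},\qquad a_i=2^{2^i},\qquad g_i=m_i(x^2-a_iy^2).$$
For $i<k$, the binomials
$$h_i=m_ix^4-m_{i+1}x^2,\qquad h_i'=m_iy^4-m_{i+1}y^2$$
are monomial multiples of $f_1$ and $f_2$ of degree $d$. The other three generators are $g_0$, $h_k=m_kx^4-1$ and $h_k'=m_ky^4$.

**Derivability.** The polynomial $(x^2+a_iy^2)g_i-h_i+a_i^2h_i'$ equals $g_{i+1}$ for $i<k$, and equals $1$ for $i=k$. So $1$ is derivable in the universe of degree $d$.

**Low-degree elements of $Q$.** The ideal $Q$ is homogeneous for the degree in $(u,v)$. Suppose that $q\in Q$ has $(x,y)$-degree at most five. Over $\mathbb Q(u,v)$, the polynomials $f_1,f_2$ form a Gröbner basis with leading terms $x^4,y^4$. Hence $q=\alpha f_1+\beta f_2$, where $\alpha,\beta\in\mathbb Q(u,v)[x,y]$ have degree at most one.

The four summands $\alpha u^4x^4$, $\alpha v^4x^2$, $\beta u^4y^4$ and $\beta v^4y^2$ have disjoint supports in $x,y$. So none of them cancels another, and each lies in $R$. Since $u^4$ and $v^4$ are coprime, $\alpha,\beta\in R$.

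**The invariant.** Define
$$U=(Q\cap R_{\le d})+\langle h_k,h_k'\rangle_{\mathbb Q}+\sum_{i<k}g_iR_{\le2}.$$
This space contains the five generators. By the previous paragraph, the part of $Q\cap R_{\le d}$ of $(u,v)$-degree at least $4k$ is spanned by the multiples of $f_1$ and $f_2$ by monomials of degree $4k-4$ in $u,v$. Two facts follow.

- No element of $U$ has a term of degree $4k+3$ divisible by $m_k$.
- The term $m_kx^4$ and the constant term both arise only from $h_k$, so $1\notin U$.

We claim that
$$U^+\cap R_{\le d}\subset U+g_kR_1 .\tag{C.1}$$
Modulo $U$, an element of $U^+$ has the form
$$f=q_0+\alpha f_1+\beta f_2+\ell h_k+\ell'h_k'+\sum_{i<k}r_ig_i .$$
Here $q_0\in Q$ has $(u,v)$-degree less than $4k$. The forms $\alpha,\beta$ have degree $4k-3$ and $(x,y)$-degree at most one, the forms $\ell,\ell'$ are linear, and the $r_i$ are cubic forms.

Suppose $\deg f\le d$. All terms of degree $d+1$ outside $q_0$ have $(u,v)$-degree at least $4k$. So $\deg q_0\le d$, which gives $q_0\in U$, and
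$$(\alpha u^4+\ell m_k)x^4+(\beta u^4+\ell'm_k)y^4+\sum_{i<k}r_ig_i=0 .$$
For a monomial $\omega$ in $u,v$, let $\alpha_\omega,\beta_\omega\in\mathbb Q[x,y]$ be its coefficients in the two parentheses. They have degree at most one, and they vanish unless $\deg\omega\in\{4k,4k+1\}$. Such an $\omega$ is divisible by at most one of $m_0,\dots,m_k$. There are two cases.

- If no $m_i$ with $i<k$ divides $\omega$, then $\alpha_\omega x^4+\beta_\omega y^4=0$, so $\alpha_\omega=\beta_\omega=0$. The multiples of $m_k$ of these degrees are not divisible by $u^4$, so in particular $\ell=\ell'=0$.
- If $m_i$ divides $\omega$ with $i<k$, then $x^2-a_iy^2$ divides $(a_i^2\alpha_\omega+\beta_\omega)y^4$. Hence $\beta_\omega=-a_i^2\alpha_\omega$.

It follows that $f-q_0=-v^4(\alpha x^2+\beta y^2)$ is a sum of polynomials $-(\omega/m_i)\,\alpha_\omega\,g_{i+1}$, each lying in $g_{i+1}R_1$. This proves (C.1).

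In a derivation of $1$, consider the first member of degree at most $d$ outside $U$. By (C.1), it is congruent modulo $U$ to $\lambda g_k$ for a nonzero linear form $\lambda$. If the variable $z$ occurs in $\lambda$, the coefficients of $zm_ky^2$ and $zm_kx^2$ in this member are nonzero and have ratio $-a_k$. This proves part 1.

**One more degree.** In the universe of degree $d+1$, derive $g_1$ as above, and then
$$2\big(x^4g_0-(x^2-2y^2)h_0\big)-x^2g_1=m_1x^4 .$$
For $1\le i<k$, from $m_ix^4$ we obtain $m_{i+1}x^2=m_ix^4-h_i$, and then $m_{i+1}x^4$. Finally, $1=m_kx^4-h_k$. Every member of this derivation is a monomial or a monomial multiple of a generator or of $g_1$. So all coefficients are integers of absolute value at most $4$, which proves part 2. ∎
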